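# Clip Both or Neither: A Sharp Step-Size Criterion for Single-Loop MGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop multiple-gradient descent (MGDA) has two step sizes, one for the model and one for the preference vector. ClipVR-MGDA clips both by the same factor. We ask when the two may be adapted separately. For arbitrary step sizes that depend on the norm of the balanced gradient, we give an explicit criterion on their ratio that is necessary and sufficient for convergence with exact gradients, up to absolute constants. When the criterion fails, there are two smooth Lipschitz objectives in the plane on which the iterates stay away from Pareto stationarity and *both objectives increase to infinity*.

This determines the worst-case behavior of every way of clipping the two updates. With a small threshold $\eta$, clipping only the model step leaves a residual floor of $\Theta(\eta^{1/3})$ and an average residual of $\Theta(1)$. Clipping only the preference step leaves $\Theta(1)$ in both senses. The same ascent occurs when Adam updates the model. In contrast, clipping neither step attains the optimal $\mathcal O(\epsilon^{-3})$ stochastic complexity under mean-square generalized smoothness.

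## 1 Introduction

Multi-objective optimization (MOO) concerns the problem

$$\min_{x\in\mathbb R^m}F(x):=\big(f^1(x),\dots,f^K(x)\big).$$

MGDA (Désidéri, 2012) moves against the shortest convex combination of the $K$ gradients. Its single-loop versions keep a preference vector $w_t$ and improve it by one projected gradient step per model update.

ClipVR-MGDA (Anonymous, 2026) combines this scheme with a SPIDER estimator and clips both updates. Its authors argue that variance reduction without clipping is insufficient. They also argue that clipping the model step alone is insufficient, citing estimator instability and large local gradient variation. Their ablation compares double, primal-only, dual-only and no clipping, but only double clipping is analyzed.

The issue is wider than this ablation. Passing the balanced gradient to a clipped or adaptive optimizer changes one step size and leaves the other alone. This raises the question:

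> *Which pairs of adaptive step sizes make single-loop MGDA converge, and what happens for the others?*

### 1.1 Our Contributions

**A sharp criterion.** We compare the variation of the ratio of the two step sizes with an explicit tolerance. Below a constant multiple of the tolerance, the method reaches the target accuracy on every problem in the class. Above another constant multiple, it can drive all objectives to $+\infty$ (Theorem 1). The step sizes need not be monotone or continuous functions of the gradient norm.

**Tight bounds for one-sided clipping.** We find the critical clipping threshold and prove matching upper and lower bounds on the residual below it (Theorem 2). One-sided clipping fails even with exact gradients and bounded Hessians. The ascent can be made stable under perturbations, and it also affects Adam (Propositions 1 and 2).

**Optimal complexity without clipping.** With both clips removed, the method has complexity $\mathcal O(K\epsilon^{-3})$ under weaker assumptions than those of ClipVR-MGDA, for which $\mathcal O(K^{5/2}\epsilon^{-3})$ is reported (Theorem 3). Thus each clip is needed only when the other is present.

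## 2 Related Works

**Single-loop MOO.** Convergence guarantees for one-step preference updates were developed by Fernando et al. (2023), Chen et al. (2023) and Zhang et al. (2024). Yang et al. (2026) introduced double clipping. The closest work is Anonymous (2026), which notes that a constant step-size ratio makes the usual preference potential telescope. Lemma 1 below is a version of that standard inequality. Chayti et al. (2026) treat general norms by using one normalized direction in both updates. We know of no earlier necessary condition on how the ratio may vary.

**Non-convergence.** Zhou et al. (2022) show that stochastic gradient manipulation can fail because weights and gradient noise are correlated. The counterexamples for clipping (Koloskova et al., 2023) and Adam (Reddi et al., 2018) use noise or changing losses. Ours use neither. In minimax optimization, Yang et al. (2022) show that separate adaptive step sizes can destroy a required separation of time scales. Here every constant ratio is safe, and the damage comes from its variation. Zhou et al. (2026) observe that optimizer momentum weakens the conflict avoidance of multi-task methods.

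**Variance reduction and generalized smoothness.** SPIDER is due to Fang et al. (2018), and Wang et al. (2019) showed that it works with constant steps on one smooth objective. Li et al. (2023) used stopping times to avoid clipping under generalized smoothness. Theorem 3 combines these ideas with the penalization argument of Ekeland (1974).

## 3 Preliminaries on Smoothness Classes

We write $\nabla F(x)\in\mathbb R^{m\times K}$ for the matrix of gradients. Unmarked norms are Euclidean or operator norms.

**Definition 1.** *For $0<\mu\le L$ and $G>0$, the class $\mathcal F=\mathcal F(\mu,L,G)$ consists of all $F$, with any $K$ and $m$, whose components are $C^2$ and bounded below and satisfy*

$$-\mu I\preceq\nabla^2f^k(x)\preceq LI,\qquad \|\nabla F(x)\|\le G\qquad\text{for all }x,k.$$

**Definition 2** (Anonymous, 2026)**.** *A stochastic oracle is mean-square generalized smooth if, for some positive non-decreasing function $g$ and all $k,x,x'$,*

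$$\mathbb E_\xi\|\nabla f^k(x;\xi)-\nabla f^k(x';\xi)\|^2\le g(\|\nabla f^k(x)\|)^2\|x-x'\|^2 .$$

Anonymous (2026) also imposes a subquadratic growth condition on $g$, which we omit. Every $F\in\mathcal F$ with exact gradients satisfies all assumptions of that paper with $g\equiv L$. Our counterexamples therefore lie in its problem class.

## 4 Multi-Objective Optimization and Existing Algorithms

### 4.1 Problem Formulation

Let $\Delta_K$ be the probability simplex and $\Pi$ the Euclidean projection onto it. The *Pareto residual* and the *initial gap* are

$$R(x):=\min_{w\in\Delta_K}\|\nabla F(x)w\|,\qquad \Lambda:=\max_k\big(f^k(x_0)-\inf f^k\big).$$

A point $x$ is $\epsilon$-Pareto stationary if $R(x)\le\epsilon$.

### 4.2 Existing Single-Loop Algorithms

Let $c_\eta(u):=\min\{\eta/u,1/2\}$. When the balanced gradient has norm $u$, ClipVR-MGDA uses the model step $\delta c_\eta(u)$ and the preference step $\beta c_\eta(u)$. It also subtracts $\beta\rho w_t$ from the preference vector before projecting. Its proof takes $\delta,\beta$ of constant order, $\eta=\Theta(\epsilon)$ and $\rho\le\eta^2$, and gives average residual $\mathcal O(\eta)$ over $\Theta(\eta^{-2})$ iterations. Removing a clip replaces $c_\eta$ by $1/2$, as in Table 1.

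**Table 1:** The four variants.

| Variant | Model step | Preference step | Ratio |
|---|---|---|---|
| Double clip | $\delta c_\eta(u)$ | $\beta c_\eta(u)$ | $\delta/\beta$ |
| No clip | $\delta/2$ | $\beta/2$ | $\delta/\beta$ |
| Primal only | $\delta c_\eta(u)$ | $\beta/2$ | $(\delta/\beta)\min\{1,2\eta/u\}$ |
| Dual only | $\delta/2$ | $\beta c_\eta(u)$ | $(\delta/\beta)\max\{1,u/(2\eta)\}$ |

## 5 MGDA with Separate Step-Size Laws

### 5.1 Algorithm Design

The following template contains all four variants, with $\kappa=\beta\rho$.

> **Algorithm 1.** Input: step-size laws $\alpha(\cdot),\gamma(\cdot)$, shrinkage $\kappa\ge0$, and $x_0,w_0$. For $t=0,1,\dots$:
>
> 1. Obtain an estimate $V_t$ of $\nabla F(x_t)$. Set $d_t=V_tw_t$ and $u_t=\|d_t\|$.
> 2. Set $x_{t+1}=x_t-\alpha(u_t)d_t$.
> 3. Set $w_{t+1}=\Pi\big((1-\kappa)w_t-\gamma(u_t)V_t^\top d_t\big)$.

We call $u_t$ the *level*. With SPIDER, $V_t$ is the mean of $S_1$ fresh stochastic Jacobians when $q$ divides $t$. Otherwise it is $V_{t-1}$ plus the mean of $S_2$ fresh differences $\nabla F(x_t;\xi)-\nabla F(x_{t-1};\xi)$. For an exact oracle, this gives $V_t=\nabla F(x_t)$.

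### 5.2 Technical Assumptions

Unless stated otherwise, we use the following setting.

**Assumption 1.** *We have $F\in\mathcal F$, $V_t=\nabla F(x_t)$ and $\kappa=0$. On $[0,G]$ the laws are admissible, meaning that $\inf\alpha>0$, $\alpha\le1/(2L)$ and $0<\gamma\le1/(2G^2)$.*

These bounds make each update a descent step for its own subproblem. Our stochastic result uses a different setting.

**Assumption 2.** *The objectives are differentiable and $0<\Lambda<\infty$. Each stochastic gradient is unbiased with variance at most $\sigma^2$, where $\sigma>0$, and Definition 2 holds.*

### 5.3 Convergence Analysis

Define the *ratio*, the *tolerance*, and the *mismatch* on a set $I$ of positive levels by

$$a(u):=\frac{\alpha(u)}{\gamma(u)},\qquad r(u):=\frac{u^2}{\mu}+u\sqrt{\frac{a(u)}{\mu}}+\frac{u\,a(u)}{G},\qquad \omega(I):=\sup_{u,v\in I}\frac{|a(u)-a(v)|}{r(u)+r(v)}.$$

**Theorem 1.** *There is an absolute constant $C_*$ such that the following holds under Assumption 1 for every $\epsilon>0$.*

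1. *Suppose $\omega([\epsilon,G])\le1/100$. For every $F\in\mathcal F$ and every start, the first time $\tau$ with $u_\tau<\epsilon$ is finite, and*
$$\sum_{t<\tau}\alpha(u_t)u_t^2\le7\big(\Lambda+a(u_0)+u_0^2/\mu\big).$$
2. *Suppose $\omega([\epsilon,G/3])>C_*$. There is $F\in\mathcal F$, consisting of two $C^\infty$ functions on $\mathbb R^2$, such that the run from $x_0=0$ and $w_0=(\frac12,\frac12)$ satisfies*
$$R(x_t)\ge\epsilon/3\ \text{ for all }t,\qquad \liminf_{t\to\infty}f^k(x_t)/t>0\ \text{ for }k=1,2.$$

**Corollary 1.** *Let $\alpha,\gamma$ be positive, bounded and continuous on $[0,\infty)$.*

1. *If $a$ is not constant, there are $\mu=L$, $G$ and $\epsilon$ for which the failure in Theorem 1 occurs for every admissible common multiple of $(\alpha,\gamma)$, however small.*
2. *Under Assumption 1, if $a$ is constant or all objectives are convex, then $u_t\to0$.*

The proofs are in Appendix C. To see the mechanism, let $\bar f$ be the mean objective. In the interior of the simplex, to first order,

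$$\bar f(x_{t+1})-\bar f(x_t)\approx-\alpha(u_t)u_t^2-\frac{a(u_t)}2\big(\|w_{t+1}\|^2-\|w_t\|^2\big).$$

The preference vector acts like a spring of stiffness $a$ attached to the center of the simplex. If it moves outward while $a$ is small and returns while $a$ is large, the last term has a positive sum. This is the classical mechanism of parametric resonance. The proof makes two estimates precise.

- **Moving the preference vector forces descent.** A preference step lowers the level, and only negative curvature can restore it. Together with the speed limit set by $G$, this makes a sweep of the simplex at level $u$ produce descent of order $r(u)$.
- **No more descent is forced.** We construct objectives with an explicit invariant curve for the discrete iteration. Along it, each sweep produces only $\mathcal O(r(u))$ descent.

## 6 The Clipping Ablation in the Worst Case

Fix $\delta\le1/L$ and $\beta\le1/G^2$, and define the *critical threshold*

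$$\eta_*:=\sqrt{\mu\delta/\beta}.$$

We assume $\eta_*\le G$, which is automatic when $\beta=1/G^2$. With suprema over $F\in\mathcal F$ and all starts, set

$$\mathsf{Floor}:=\sup\ \liminf_{t\to\infty}R(x_t),\qquad \mathsf{Avg}:=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}R(x_t).$$

**Theorem 2.** *Let Assumption 1 hold. The double-clip and no-clip variants have $\mathsf{Floor}=\mathsf{Avg}=0$ for every $\eta$. So do the one-sided variants if $\eta\ge5\eta_*$. For $\eta\le c_*\eta_*$ the values are as follows, where $c_*>0$ and the implied constants are absolute.*

| Variant | $\mathsf{Floor}$ | $\mathsf{Avg}$ |
|---|---|---|
| Primal only | $\Theta\big((\eta_*^2\eta)^{1/3}\big)$ | $\Theta(\eta_*)$ |
| Dual only | $\Theta\big(\min\{G,\eta_*^2/\eta\}\big)$ | $\Theta\big(\min\{G,\eta_*^2/\eta\}\big)$ |

*The lower bounds also hold with $\kappa=\beta\rho$ for any $\rho\in[0,\eta^2]$. They are attained by two objectives with $\Lambda=\mathcal O(\delta/\beta)$, both of which tend to $+\infty$ along the run. The lower bounds on the average already hold at every horizon $T\ge C\eta^{-1}\log(G/\eta)$, where $C$ depends only on $\delta,\beta,\mu,G$.*

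In particular, with $\delta,\beta$ fixed and a horizon of $\Theta(\eta^{-2})$, removing either clip changes the worst-case average residual from $\mathcal O(\eta)$ to $\Theta(1)$. Removing both preserves the optimal rate.

**Theorem 3.** *Let Assumption 2 hold, and set*

$$M:=\inf_{p>0}\big(p+4\Lambda g(p)/p\big),\qquad L:=g(M).$$

*Let $0<\epsilon\le M$ and $0<\theta<1$. Run Algorithm 1 with SPIDER, with constant steps $\gamma=1/(2KM^2)$ and $\alpha=\min\{1/(2L),\gamma\Lambda\}$, and with*

$$T=\Big\lceil\frac{33\Lambda}{\alpha\epsilon^2}\Big\rceil,\quad q=\Big\lceil\frac{\sigma}{L\alpha\epsilon}\Big\rceil,\quad S_1=\Big\lceil\frac{500K\sigma^2}{\theta\epsilon^2}\Big\rceil,\quad S_2=\Big\lceil\frac{224qKL^2\alpha^2}{\theta}\Big\rceil,\quad \kappa\le\frac1T.$$

*With probability at least $1-\theta$, we have $\frac1T\sum_{t<T}\|\nabla F(x_t)w_t\|^2\le\epsilon^2$. The number of stochastic Jacobian evaluations is*

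$$\mathcal O\left(\frac K\theta\left(\frac{\Lambda L\sigma}{\epsilon^3}+\frac{\Lambda L+M^2+\sigma^2}{\epsilon^2}\right)\right).$$

The exponent $3$ is optimal already for one mean-square smooth objective (Arjevani et al., 2023).

The next two results show that ascent does not require an exact initialization or a memoryless optimizer.

**Proposition 1** (Stable ascent)**.** *In Theorem 1(2), suppose the laws are continuous. There are two objectives on $\mathbb R$ in $\mathcal F$, a nonempty open set of starts, and $\zeta>0$ with the following property. Every run from this set with $\|V_t-\nabla F(x_t)\|\le\zeta$ for all $t$ has $\|\nabla F(x_t)w_t\|\ge\epsilon/2$ for all $t$, and both objectives tend to $+\infty$.*

**Proposition 2** (Adam)**.** *Fix $\mu,L,G$, a constant preference step $\gamma$, and Adam decay rates in $[0,1)$. Update the model by bias-corrected Adam applied to $d_t=\nabla F(x_t)w_t$, with learning rate $\lambda$ and stabilizer $0<\varepsilon_A\le\lambda$. For every sufficiently small $\lambda$, there are two objectives on $\mathbb R^2$ in $\mathcal F$ and a start such that both objectives tend to $+\infty$ and $R(x_t)=\Omega\big((\mu\lambda/\gamma)^{1/3}\big)$ for all $t$.*

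## 7 Conclusion

For admissible step sizes, the convergence of single-loop MGDA is decided by how much their ratio varies relative to the tolerance $r$. Proportional step sizes are always safe, while every other continuous pair can increase all objectives on some smooth problem. One should therefore clip both updates, clip neither, or keep the threshold above $5\eta_*$. A sharp criterion for noisy Jacobians or for entropic preference updates remains open.

# Appendix

## A Technical Lemmas for One Step

We drop the time index and mark the next iterate by $+$. Write $J=\nabla F(x)$, $e=\|V-J\|_F$ and $\nu=\|w^+-w\|$.

**Lemma 1.** *Suppose that $\|J\|\le G$, $\alpha\le1/(2L)$, $\gamma\le1/(2G^2)$, and*

$$f^k(x^+)\le f^k(x)+\langle\nabla f^k(x),x^+-x\rangle+\tfrac L2\|x^+-x\|^2\quad\text{for all }k.$$

*For $w'\in\Delta_K$, put $D=\frac12\|w-w'\|^2$. Then*

$$\langle w',F(x^+)-F(x)\rangle\le-\tfrac12\alpha u^2+a(D-D^+)+a\kappa+\tfrac52\alpha ue.$$

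*Proof.* By the quadratic upper bound, the left side is at most

$$-\alpha\langle d,Vw'\rangle+\alpha ue+\tfrac14\alpha u^2.$$

Optimality of the projection gives

$$-\gamma\langle d,V(w'-w^+)\rangle\le\langle w^+-w+\kappa w,\,w'-w^+\rangle\le D-D^+-\tfrac12\nu^2+\kappa.$$

Since $\nu\le\sqrt2$, we also have $\langle d,Vw^+\rangle\ge u^2-u(G\nu+\sqrt2e)$. Multiplying the projection inequality by $a$ therefore yields

$$-\alpha\langle d,Vw'\rangle\le-\alpha u^2+\sqrt2\alpha ue+\big(\alpha uG\nu-\tfrac a2\nu^2\big)+a(D-D^++\kappa).$$

Finally, $\alpha uG\nu-\frac a2\nu^2\le\frac12\alpha\gamma G^2u^2\le\frac14\alpha u^2$ and $1+\sqrt2\le\frac52$. ∎

**Lemma 2.** *Under Assumption 1, we have $\nu\le\gamma Gu$ and*

$$(u^+)^2-u^2\le3\mu\alpha u^2-\nu^2/\gamma.$$

*Proof.* The first claim follows from nonexpansiveness of $\Pi$. For the second, let $H$ be the average of $\sum_k(w^+)^k\nabla^2f^k$ over the segment $[x,x^+]$. Then $d^+=d+p_1+p_2$, where $p_1=J(w^+-w)$ and $p_2=-\alpha Hd$. Hence

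$$(u^+)^2-u^2\le\sum_{i=1,2}\big(2\langle d,p_i\rangle+2\|p_i\|^2\big).$$

Projection optimality gives $\langle d,p_1\rangle\le-\nu^2/\gamma$. The first summand is thus at most $-2\nu^2/\gamma+2G^2\nu^2\le-\nu^2/\gamma$. The second equals $2\alpha d^\top(\alpha H^2-H)d$. Since the spectrum of $H$ lies in $[-\mu,L]$, this is at most $2\alpha(\mu+\alpha\mu^2)u^2\le3\mu\alpha u^2$. ∎

## B The Ascent Construction

Write $x=(s,y)$, $F=(f^+,f^-)$ and $w=\big(\frac{1+z}2,\frac{1-z}2\big)$. The preference update becomes

$$z_{t+1}=\Pi_{[-1,1]}\Big((1-\kappa)z_t-\gamma(u_t)\big\langle\nabla f^+(x_t)-\nabla f^-(x_t),d_t\big\rangle\Big).\tag{1}$$

### B.1 Tracks

Fix a non-decreasing $\psi\in C^\infty(\mathbb R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Psi=\max\psi'$, and let $C_0\ge\Psi$ be a sufficiently large absolute constant.

We prescribe a level $U(s)$ and a preference $Z(s)$, together with auxiliary functions $Q,B,N$. They are built from two kinds of pieces, each described in its own local coordinate.

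**Strokes.** A stroke at level $u$ moves the preference from $z$ to $z'$, where one of these is $0$ and the other is $\pm1$. Put

$$\ell=\frac{C_0r(u)}u=C_0\Big(\frac u\mu+\sqrt{\frac{a(u)}\mu}+\frac{a(u)}G\Big),\qquad h=\alpha(u)u.$$

On $[0,4\ell]$, set $\chi(s)=\psi(s/\ell)\psi(4-s/\ell)$ and

$$U=u,\qquad Z(s)=z+(z'-z)\psi(s/\ell-2),\qquad Q(s)=\frac{a(u)}{2h}\big(Z(s+h)-Z(s)\big),$$

$$B=\frac{\Psi a(u)}\ell\chi,\qquad N=\frac{\kappa}{2\gamma(u)u}\chi+\frac u4(1-\chi).$$

The definition of $Q$ uses the displayed formula for $Z$ on all of $\mathbb R$. We call $[\ell,3\ell]$ the *core*. On it, $\chi=1$.

**Ramps.** A ramp from level $u$ to level $v$ has length $\ell'=C_0\max\{u,v\}/\mu$. On it, $Z$ is constant and

$$U=u+(v-u)\psi(s/\ell'),\qquad Q=B=0,\qquad N=U/4.$$

A *track* covers $[0,\infty)$ by alternating strokes and ramps whose values of $U$ and $Z$ match. It starts with a stroke from $z=0$. To the left of $0$, we put $Z=0$ and place a ramp from level $0$, before which all functions vanish. With $P=Q+ZN$, define

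$$f^\pm(s,y)=\int_0^s\big[-U+(\pm1-Z)P\big]+\big(\pm1-Z(s)\big)B(s)\,\ell\sin(y/\ell).\tag{2}$$

The last term uses the $\ell$ of the current stroke and is zero outside strokes.

**Lemma 3.** *Suppose that every value $u$ of $U$ on $[0,\infty)$ satisfies*

$$0<u\le G/3,\qquad \alpha(u)\le1/(2\mu),\qquad \kappa\le\gamma(u)u^2/2.$$

*Then the following hold.*

1. *The functions $f^\pm$ are $C^\infty$, with $\|\nabla^2f^\pm\|\le\mu/2$ and $\|\nabla F\|\le0.9G$.*
2. *Started at $x_0=0$ and $z_0=0$, the exact iteration satisfies $x_t=(s_t,0)$, $z_t=Z(s_t)$ and $s_{t+1}=s_t+\alpha(U(s_t))U(s_t)$.*
3. *$R(s,0)\ge U(s)/\sqrt8$ for all $s\ge0$.*

*Proof.* Since $h\le u/(2\mu)\le\ell$, the function $Q$ vanishes outside cores. On $[0,\infty)$ we have

$$|Q|\le B,\qquad \frac{\kappa}{2\gamma(U)U}\le N\le\frac U4,\qquad |U'|\le\mu.\tag{3}$$

*Part 1.* The pieces join smoothly because all derivatives of $\psi$ vanish at $0$ and $1$. On a stroke, $Q(s)=\frac a2\int_0^1Z'(s+\vartheta h)\,d\vartheta$. For $j\le2$, the $j$-th derivatives are therefore $\mathcal O(\ell^{-j})$ for $Z$, $\mathcal O(a\ell^{-1-j})$ for $Q$ and $B$, and $\mathcal O(u\ell^{-j})$ for $N$. Differentiating (2) gives

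$$\|\nabla f^\pm\|\le\tfrac32u+\mathcal O(a/\ell)\le\tfrac G2+\mathcal O(G/C_0),\qquad \|\nabla^2f^\pm\|=\mathcal O(a/\ell^2+u/\ell)=\mathcal O(\mu/C_0).$$

On a ramp, the corresponding bounds are $\frac32U$ and $\frac32|U'|=\mathcal O(\mu/C_0)$. Taking $C_0$ large proves the claim.

*Part 2.* On the axis,

$$\nabla f^\pm(s,0)=(-U,0)+(\pm1-Z)(P,B).\tag{4}$$

Suppose $x_t=(s,0)$ and $z_t=Z(s)$. Then $d_t=(-U,0)$, which gives the model update. By (1),

$$z_{t+1}=\Pi_{[-1,1]}\big((1-\kappa)Z+2\gamma(U)U(Q+ZN)\big).$$

In a core, the argument of the projection is exactly $Z(s+h)=Z(s_{t+1})$.

Outside cores, $Q=0$ and $Z\in\{0,\pm1\}$. By (3), the argument is $Z$ times a factor of at least $1$, so $z_{t+1}=Z(s)$. It remains to show that $Z(s_{t+1})=Z(s)$.

Consider the stroke containing the next core, and let $u$ be its level. There $Z$ starts to vary only at local coordinate $2\ell$. If $s$ already lies in this stroke, then it lies in $[0,\ell]$ and moves by $h\le\ell$. If the step reaches the stroke from outside, (3) gives

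$$U(s)\le u+\mu(s_{t+1}-s)\le u+U(s)/2.$$

The step then has length at most $u/\mu\le\ell$. In all cases $Z$ is unchanged.

*Part 3.* By (4), every convex combination of the two gradients has the form

$$(-U+\vartheta ZN+\vartheta Q,\ \vartheta B),\qquad|\vartheta|\le2.$$

By (3), its $\ell_1$ norm is at least $U/2-|\vartheta Q|+|\vartheta|B\ge U/2$. ∎

### B.2 Cycles

A *$(u,v)$-cycle* consists of the four strokes

$$0\to1\text{ at level }u,\qquad1\to0\text{ at level }v,\qquad0\to-1\text{ at level }u,\qquad-1\to0\text{ at level }v.$$

Each stroke is followed by a ramp, and the last ramp ends at level $u$ or $v$. Put $C_*=72C_0$. We call $(u,v)$ *pumping* if

$$a(v)-a(u)\ge C_*\big(r(u)+r(v)\big).$$

**Lemma 4.** *Under the hypotheses of Lemma 3, a pumping cycle increases each of $f^\pm(\cdot,0)$ by at least $(a(v)-a(u))/4$. For $s$ in the cycle and any $y$, the value $f^\pm(s,y)$ differs from its value on the axis at the start of the cycle by at most $C_1a(v)$, where $C_1=5+2\Psi$.*

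*Proof.* Over a stroke from $z$ to $z'$,

$$\int Q=\frac a2(z'-z),\qquad \int ZQ\le\frac a{4h}\int\big(Z(s+h)^2-Z(s)^2\big)ds=\frac a4(z'^2-z^2).$$

Summing over the cycle gives $\int Q=0$ and $-\int ZQ\ge(a(v)-a(u))/2$.

The remaining integrand in (2) is $-U+(\pm1-Z)ZN$, which has modulus at most $\frac32U$. The strokes contribute $8C_0(r(u)+r(v))$ to $\int U$, and the ramps contribute at most $4C_0\max\{u,v\}^2/\mu$. Hence

$$\tfrac32\int U\le18C_0\big(r(u)+r(v)\big)\le\tfrac14\big(a(v)-a(u)\big),$$

which proves the first claim. For the second, also use $2\int|Q|\le4a(v)$ and bound the last term of (2) by $2\Psi a(v)$. ∎

Put $c_1=1/(18C_*)$. A sufficient condition for pumping is

$$a(v)\ge\tfrac32a(u),\qquad\max\{u,v\}\le c_1\min\big\{G,\sqrt{\mu a(v)}\big\}.\tag{5}$$

Indeed, (5) gives $r(u),r(v)\le3c_1a(v)$ and $a(v)-a(u)\ge a(v)/3$.

## C Proofs of the Main Guarantees

### C.1 Proof of Theorem 1 and Corollary 1

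**Part 1.** Let $c=1/100$. The intervals $[a(u)-cr(u),a(u)+cr(u)]$, for $u\in[\epsilon,G]$, intersect pairwise. Hence they all contain the infimum $b\ge0$ of their right endpoints.

Take $w'$ uniform in Lemma 1, so that $0\le D\le\frac12$ and $|D-D^+|\le\nu$. Define

$$Y=u^2/\mu,\qquad A(Y)=\max\{b-cY,0\},\qquad\mathcal E=\bar f(x)+A(Y)D+Y/12.$$

Consider a step with $u\ge\epsilon$. Since $|a-b|\le c(Y+\sqrt{aY}+ua/G)$, we have

$$A-a\le c\sqrt{aY}+\frac{cua}G,\qquad a-A\le\min\{a,2cY\}+c\sqrt{aY}+\frac{cua}G.$$

Using $\min\{a,2cY\}\le\sqrt{2caY}$ gives

$$|a-A|\le0.16\sqrt{aY}+0.01\,ua/G.\tag{6}$$

The function $Y\mapsto A(Y)D^++Y/12$ has all its slopes in $[\frac1{13},\frac1{12}]$. By Lemma 2, its increment from $Y$ to $Y^+$ is at most $\frac14\alpha u^2-\nu^2/(13\mu\gamma)$. Adding Lemma 1 yields

$$\mathcal E^+-\mathcal E\le-\tfrac14\alpha u^2+|a-A|\nu-\frac{\nu^2}{13\mu\gamma}.$$

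Insert (6). Treat its first term by Young's inequality, using $aY\mu\gamma=\alpha u^2$. Treat its second term by $\nu\le\gamma Gu$. Then

$$\mathcal E^+-\mathcal E\le(-0.25+0.0832+0.01)\alpha u^2\le-\tfrac17\alpha u^2.$$

We may assume $u_0\ge\epsilon$. Since $u_0\le G$, we have $b\le a(u_0)+0.015(a(u_0)+Y_0)$. Thus $\mathcal E_0-\inf\bar f\le\Lambda+a(u_0)+Y_0$. As $\mathcal E\ge\inf\bar f$, summation proves the bound. Each summand is at least $\epsilon^2\inf\alpha$, so $\tau$ is finite.

**Part 2.** The hypothesis provides a pumping pair in $[\epsilon,G/3]$. Repeat its cycle forever. By Lemma 4, the objectives are bounded below on $s\ge0$ and grow linearly along the axis. On $s\le0$ they are nonnegative. Lemma 3 now gives $F\in\mathcal F$, $R(x_t)\ge\epsilon/3$ and $s_t\ge t\epsilon\inf\alpha$. ∎

**Proof of Corollary 1.** Suppose $a(u)\ne a(v)$, where by continuity we may take $u,v>0$. Then $r(u)+r(v)\to0$ as $\mu,G\to\infty$. Common rescaling of the laws leaves $\omega$ unchanged, so Theorem 1(2) gives the first claim.

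If $\omega((0,G])\le1/100$, let $\epsilon\downarrow0$ in Theorem 1(1). A state with $u_t=0$ is fixed, so

$$\sum_{t\ge0}u_t^2<\infty.\tag{7}$$

This covers constant $a$. Convex objectives lie in $\mathcal F$ for every $\mu\in(0,L]$, and $\omega([\epsilon,G])\to0$ as $\mu\to0$. Hence $\inf_tu_t=0$. Letting $\mu\to0$ in Lemma 2 shows that $u_t$ is non-increasing. ∎

### C.2 Proof of Theorem 2

**The convergent cases.** The double-clip and no-clip variants have $\omega=0$. For either one-sided variant, suppose $u<v$ and $a(u)\ne a(v)$. Then $v>2\eta$ and $|a(u)-a(v)|\le\delta v/(2\beta\eta)$. Since $r(v)\ge v^2/\mu$, we get $\omega((0,G])\le\eta_*^2/(4\eta^2)$. Thus (7) applies when $\eta\ge5\eta_*$.

From now on, let $\eta\le c_*\eta_*$ with $c_*$ sufficiently small. For the upper bounds, recall that $R(x_t)\le u_t\le G$ and that Lemma 1 gives $\bar f^+-\bar f\le-\frac12\alpha u^2+a\nu$.

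**Primal only: upper bounds.** Table 1 and $r(u)\ge u^2/\mu$ give $\omega([\epsilon,G])\le\eta_*^2\eta/\epsilon^3$. Applying Theorem 1(1) from arbitrarily late times shows that $\mathsf{Floor}\le5(\eta_*^2\eta)^{1/3}$.

For the average, we may assume that no level is zero. Lemma 2 gives

$$u^+-u\le\frac{(u^+)^2-u^2}{2u}\le\tfrac32\mu\alpha u-\frac{\nu^2}{2\gamma u}.$$

Since $\mu a\le\eta_*^2$, the increment of $\bar f+\eta_*u/\mu$ is at most

$$-\tfrac12\alpha u^2+\tfrac32\eta_*\alpha u+a\nu-\frac{\eta_*\nu^2}{2\mu\gamma u}\le-\tfrac12\alpha u^2+2\eta_*\alpha u\le-\frac{\delta\eta}2(u-2\eta-4\eta_*).$$

Summation gives $\mathsf{Avg}\le4\eta_*+2\eta$.

**Dual only: upper bounds.** By Lemma 2, the increment of $\bar f+u^2/(12\mu)$ is at most

$$-\tfrac14\alpha u^2+a\nu-\frac{\nu^2}{12\mu\gamma}\le-\frac\alpha4(u^2-12\mu a)\le-\frac\delta8\Big(u^2-12\eta_*^2-\frac{6\eta_*^2}\eta u\Big).$$

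Summation and Jensen's inequality give $\mathsf{Floor}\le\mathsf{Avg}\le10\eta_*^2/\eta$.

All tracks used for the lower bounds have levels in $[4\eta,c_1G]$. There $\gamma(u)u^2/2\ge2\beta\eta^2\ge\kappa$, so Lemmas 3 and 4 apply for every $\rho\le\eta^2$.

**Primal only: lower bounds.** For $v=\frac{c_1}2(\eta_*^2\eta)^{1/3}$, the pair $(2v,v)$ satisfies (5). Its periodic track has $R(x_t)\ge v/3$ for all $t$, which bounds $\mathsf{Floor}$ from below.

The pair $(c_1\eta_*/2,\,4\eta)$ also satisfies (5). On its periodic track, every step has length $\delta\eta$. A cycle has length $\mathcal O(\eta_*/\mu)$, and it begins with a stroke of length $\Omega(\eta_*/\mu)$ at level $c_1\eta_*/2$. For every $T$, a constant fraction of the first $T$ iterates therefore has residual $\Omega(\eta_*)$.

In both examples, Lemma 4 gives $\Lambda\le C_1\delta/\beta$ and shows that both objectives diverge.

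**Dual only: lower bounds.** Put $\bar u=\frac{c_1^2}4\min\{G,\eta_*^2/\eta\}$. Every pair $(u,2u)$ with $4\eta\le u\le\bar u$ satisfies (5). Let $v_j=2^{j+2}\eta$, and let $n$ be the largest index with $v_n\le\bar u$.

In stage $j<n$, use $\lceil16C_1\rceil$ copies of the $(v_j,v_{j+1})$-cycle. In stage $n$, repeat the $(v_n,v_{n+1})$-cycle forever.

By Lemma 4, stage $j<n$ raises both objectives by at least $4C_1a(v_j)=C_1a(v_{j+2})$. This covers the largest possible dip in stage $j+1$. Hence $\Lambda\le C_1a(v_1)=4C_1\delta/\beta$. In stage $n$, the residual is at least $\bar u/6$ and both objectives diverge.

It remains to count the earlier iterations. A $(u,2u)$-cycle has length $\mathcal O(r(u)/u)$, and each step has length at least $\delta u/2$. For $u\ge4\eta$,

$$\frac{r(u)}{u^2}\le\frac1\mu+\frac1\eta\sqrt{\frac\delta{\beta\mu}}+\frac{\delta}{\beta\eta G}.$$

Each cycle thus takes $\mathcal O(1/\eta)$ iterations, with a constant depending on $\delta,\beta,\mu,G$. There are $\mathcal O(\log(G/\eta))$ cycles before stage $n$, which proves the finite-horizon claim. ∎

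### C.3 Proof of Theorem 3

**Gradient bound.** By Jensen's inequality, Definition 2 implies

$$\|\nabla f^k(x)-\nabla f^k(x')\|\le g(\|\nabla f^k(x)\|)\|x-x'\|\quad\text{for all }x,x'.\tag{8}$$

Suppose $f^k(x)-\inf f^k\le4\Lambda$. For $p>0$, the coercive function $f^k(\cdot)+p\|\cdot-x\|$ has a minimizer $x'$. It satisfies $\|\nabla f^k(x')\|\le p$ and $\|x'-x\|\le4\Lambda/p$. Applying (8) at $x'$ and optimizing over $p$ gives $\|\nabla f^k(x)\|\le M$.

Applying (8) at $x$ then gives the quadratic upper bound with constant $L$, for steps of any length. Lemma 1 therefore applies with $G=\sqrt KM$ whenever all gaps are at most $4\Lambda$.

**Stopping time.** Define

$$\tau=\min\Big\{t:7\alpha\sum_{i\le t}e_i^2>\Lambda\Big\}\wedge T.$$

Apply Lemma 1 at each vertex of the simplex, using $D\le1$, $a\le\Lambda$ and $\frac52ue\le\frac14u^2+7e^2$. For $t\le\tau$, this gives

$$f^k(x_t)-f^k(x_0)+\frac\alpha4\sum_{i<t}u_i^2\le a+a\kappa t+7\alpha\sum_{i<t}e_i^2\le3\Lambda.$$

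The argument is inductive: the bound at time $t$ keeps all gaps at most $4\Lambda$, which justifies the next application of the lemma. In particular, $\alpha\sum_{t<\tau}u_t^2\le16\Lambda$ on every sample path.

**Tracking error.** The event $\{t\le\tau\}$ is determined before batch $t$ is drawn. At a refresh, $\mathbb E[e_t^2\mathbf 1_{t\le\tau}]\le K\sigma^2/S_1$. At other times, conditional unbiasedness and Definition 2 at $x_{t-1}$ give

$$\mathbb E[e_t^2\mathbf 1_{t\le\tau}]\le\mathbb E[e_{t-1}^2\mathbf 1_{t-1\le\tau}]+\frac{KL^2\alpha^2}{S_2}\mathbb E[u_{t-1}^2\mathbf 1_{t-1<\tau}].$$

Since $\epsilon\le M$, we have $\alpha T\le34\Lambda/\epsilon^2$. Unrolling each block and summing gives

$$7\alpha\sum_{t<T}\mathbb E[e_t^2\mathbf 1_{t\le\tau}]\le\frac{7\alpha TK\sigma^2}{S_1}+\frac{112\Lambda qKL^2\alpha^2}{S_2}\le\theta\Lambda.$$

Markov's inequality yields $\mathbb P(\tau<T)\le\theta$. On $\{\tau=T\}$,

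$$\sum_{t<T}\|\nabla F(x_t)w_t\|^2\le2\sum_{t<T}(u_t^2+e_t^2)\le\frac{33\Lambda}\alpha\le T\epsilon^2.$$

**Sample complexity.** The number of evaluations is at most $S_1+TS_1/q+2TS_2$. Substituting the parameters bounds this by

$$\mathcal O\Big(T+\frac K\theta\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\alpha TL\sigma}\epsilon+\alpha TL\Big)\Big).$$

The result follows from $\alpha T=\mathcal O(\Lambda/\epsilon^2)$ and $T=\mathcal O((\Lambda L+KM^2)/\epsilon^2)$. ∎

## D Auxiliary Results

### D.1 Proof of Proposition 1

Restrict the periodic $(u,v)$-track of Theorem 1(2) to $y=0$. Lemma 3(2) remains valid for this one-dimensional problem. Put $p_t=z_t-Z(s_t)$.

The quantities $p_{t+1}$, $s_{t+1}-s_t$ and $\nabla F(x_t)w_t$ are continuous functions of $(s_t,p_t,V_t-\nabla F(x_t))$. For $s_t\ge0$ and small perturbations they are periodic in $s_t$, hence uniformly continuous. When $p_t$ and the estimation error vanish, $p_{t+1}=0$.

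Consequently there is $\zeta_0>0$ such that, whenever $|p_t|$ and the error are at most $\zeta_0$, the following hold.

- The step is positive, bounded away from zero, and at most $\max\{u,v\}/\mu$.
- We have $\|\nabla F(x_t)w_t\|\ge\epsilon/2$.
- If $s_t$ lies on a ramp with $Z=\pm1$, then $p_{t+1}=0$ exactly.

For the last item, the unperturbed argument of the projection in (1) is $\pm(1+\gamma(U)U^2/2)$. The unperturbed step also ends at least $\ell$ before $Z$ next varies. Both margins survive small perturbations.

The steps cannot jump over a ramp, so these resets occur at least once every $n$ iterations for some fixed $n$. By uniform continuity, we can choose $\zeta\le\zeta_0$ so that $n$ steps starting from $|p_t|\le\zeta$, with errors at most $\zeta$, keep $|p|\le\zeta_0$.

Induction over the resets shows that the three items hold forever from every start with $0<s_0<\ell$ and $|z_0|<\zeta$. Thus $s_t\to\infty$, and Lemma 4 completes the proof. ∎

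### D.2 Proof of Proposition 2

Put $\alpha(u)=\lambda/(u+\varepsilon_A)$ and $v=\frac{c_1}2(\mu\lambda/\gamma)^{1/3}$. For small $\lambda$, we have $\varepsilon_A\le v$, the pair $(2v,v)$ satisfies (5), and Lemma 3 applies to its periodic track. All pieces have length $\Theta(\lambda^{1/3})$, and each cycle gains $\Omega(\lambda^{2/3})$.

Let $s_t$ be the sequence that scalar Adam generates from $s_0=0$ with inputs $-U(s_t)$. Its bias-corrected moments are weighted averages of the past inputs and of their squares. Since $U\in[v,2v]$, every step lies in $[\lambda/3,2\lambda]$.

If $s_t$ lies in a core at level $u$, the last $\Omega(\lambda^{-2/3})$ inputs all equal $-u$. Earlier inputs have exponentially small total weight, so

$$|s_{t+1}-s_t-h|\le\exp\big(-\Omega(\lambda^{-2/3})\big).$$

For each such $t$, add to $P$ in (2) a rescaled copy of a fixed smooth bump. Give it center $s_t$, radius $\lambda/7$, and central value

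$$\frac{Z(s_{t+1})-Z(s_t+h)}{2\gamma u}.$$

The supports are disjoint, and each contains exactly one iterate.

Identity (4) holds for any $P$. Thus $z_t=Z(s_t)$ still gives $d_t=(-U(s_t),0)$, and Adam leaves $y=0$ unchanged. In a core, the bump makes $z_{t+1}=Z(s_{t+1})$ exact. Outside cores, the argument of Lemma 3 applies because $2\lambda\le\ell$. By induction, the run is $x_t=(s_t,0)$.

The bumps and their first derivatives are smaller than every power of $\lambda$. They are therefore absorbed by the slack in Lemma 3(1), by the residual bound $v/\sqrt8$, and by the gain per cycle. Hence $F\in\mathcal F$, $R(x_t)\ge v/3$, and both objectives diverge. ∎

## E Frequently Asked Questions

**Q1. In what sense is the criterion sharp?** Both parts of Theorem 1 use the same quantity $\omega$. They differ only by absolute constants in the threshold, the residual and the largest level considered. We do not determine the best constants.

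**Q2. Does one problem defeat all step sizes?** We do not claim this. The objectives in (2) depend on the step-size laws, while the class parameters $\mu,L,G$ stay fixed.

**Q3. Does coordinatewise clipping avoid the failure?** No. In our examples the balanced gradient lies along a coordinate axis, where coordinatewise clipping and norm clipping agree.

**Q4. Does Theorem 3 conflict with the empirical advantage of double clipping?** No. It concerns suitably chosen constant steps and says that clipping is unnecessary for the optimal dependence on $\epsilon$. Clipping may still make tuning easier, as the experiments of Anonymous (2026) suggest. We ran no experiments, and our negative results concern the worst case.
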